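\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The asymmetric Stokes problem with varying density:\\ nonuniqueness and the limits of shift-splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Stokes equations with constant viscosity, no-slip walls and the constraint $\dv(\rho u)=0$ lead to asymmetric saddle point problems. Their solvability has been known for slowly varying densities $\rho$. We show that it fails in general. In every bounded Lipschitz domain in $\R^d$, $d\ge2$, there are smooth positive densities for which the homogeneous problem has arbitrarily many independent solutions. For $d\ge3$, the density can be taken constant outside any prescribed ball. For other smooth densities the problem is uniquely solvable, but the shift-splitting iteration diverges for every shift on all sufficiently fine standard mixed finite element discretizations. Conversely, a positive Lipschitz density gives unique solvability whenever $\max\rho/\min\rho$ is below a threshold depending on the domain, however steep $\rho$ is. Below a threshold that also depends on the viscosity and the reference density, the iteration with a mass matrix shift converges for every positive parameter on sufficiently fine meshes.
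\end{abstract}

\section{Introduction}

The shift-splitting (SS) iteration of Bai, Yin and Su \cite{BYS} for a system $\cA\mathbf x=\mathbf f$ is
\begin{equation}\label{SS}
(\alpha I+\cA)\mathbf x^{(j+1)}=(\alpha I-\cA)\mathbf x^{(j)}+2\mathbf f,\qquad \alpha>0 .
\end{equation}
Its iteration matrix has spectral radius less than one exactly when all eigenvalues of $\cA$ have positive real part. Cao, Du and Niu \cite{CDN} applied it to classical saddle point problems. Wu and Salkuyeh \cite{WS} extended it to the asymmetric matrices
\begin{equation}\label{mat}
\cA=\begin{bmatrix}A&B^T\\-C&0\end{bmatrix},
\end{equation}
where $A$ is symmetric positive definite (SPD) and $B,C$ have full row rank. They obtained convergence under a condition on the eigenvectors of the iteration matrix, and unconditional convergence when $C=kB$ with $k>0$. Their first test problem is a discrete Stokes system of the latter kind.

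The choice $C=kB$ corresponds to a fluid of constant density $k$. When the density $\rho$ depends on position, the two blocks are no longer proportional, and the underlying problem is
\begin{equation}\label{stokes}
-\mu\Delta u+\nabla p=f,\qquad \dv(\rho u)=g\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
It arises in low Mach number flow \cite{BLMP,Ern} and in compressible mantle convection \cite{HDGB}. For constant $\mu$, using the full viscous stress in place of $\mu\nabla u$ only changes the pressure.

Full rank of $B$ and $C$ does not make \eqref{mat} nonsingular, contrary to \cite[Lemma 4]{WS}: take $A=I_2$, $B=(1,0)$, $C=(0,1)$. The general theory \cite{Nic,BCM} also needs an inf-sup condition between the kernels of $B$ and $C$. Bernardi, Laval, M\'etivet and Pernaud-Thomas \cite{BLMP} and Ern \cite{Ern} proved solvability of \eqref{stokes} under smallness assumptions on the variation of $\rho$. Caucao, Mora and Oyarz\'ua \cite{CMO} assume that $\|\nabla\rho/\rho\|_\infty$ is small. Computations, however, are carried out with steep density profiles \cite[Section 3.2]{HDGB}. Is smallness only a device of the proofs? Does the unconditional convergence of \eqref{SS} survive a varying density? To our knowledge, neither question has been answered.

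In this paper, we answer both for an arbitrary bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, and constant $\mu>0$.
\begin{itemize}
\item There are smooth positive densities for which \eqref{stokes} has a null space of arbitrarily large dimension. They equal $1$ near the wall and, if $d\ge3$, outside any prescribed ball (Theorem \ref{main}).
\item For some densities of the same kind, \eqref{stokes} is uniquely solvable, but \eqref{SS} diverges for every shift on all sufficiently fine discretizations satisfying (H1)--(H3) of Section \ref{sec3} (Theorem \ref{diverge}).
\item For Lipschitz densities, a bound on $\max\rho/\min\rho$ that depends only on $\Omega$ guarantees unique solvability (Theorem \ref{contrast}). A bound that also depends on $\mu$ and on the reference density guarantees convergence of \eqref{SS}, with a mass matrix shift, on sufficiently fine discretizations of that class (Theorem \ref{converge}).
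\end{itemize}

The counterexamples come from a feedback loop. A varying density converts vorticity into an irrotational disturbance, and the no-slip wall converts that disturbance back into vorticity. We design densities that give this loop a prescribed gain on any number of modes. Two tools are borrowed from the theory of conductivity. One is the change of variables attributed to Tartar in \cite{KV}. The other is the approximation of anisotropic conductivities by scalar ones \cite{MS,MT}. They were combined for cloaking in \cite{GKLU}. We prove the versions that we need.

The notation is as follows. A \emph{density} is a positive Lipschitz function on $\overline\Omega$, its \emph{contrast} is $\max\rho/\min\rho$, and $b=\nabla\log\rho$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. The space $V=H_0^1(\Omega)^d$ has the norm $\|\nabla u\|$, and $P_0$ is the orthogonal projector onto the space $L_0^2$ of functions with mean zero on $\Omega$. \emph{Uniquely solvable} means that \eqref{stokes} has exactly one solution in $V\times L_0^2$ for all $(f,g)\in V'\times L_0^2$. The velocities that solve the homogeneous problem form a space $\cN(\rho)$, which does not depend on $\mu$. Finally, $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, $\Gamma$ is the fundamental solution of $\Delta$, and $e_1,\dots,e_d$ is the standard basis. Standard facts on the incompressible Stokes problem and its discretization can be found in \cite{GR}.

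Section \ref{sec2} treats the solvability of \eqref{stokes}, and Section \ref{sec3} the SS method. Section \ref{sec4} gives explicit conditions for balls and shells, and Section \ref{sec5} concludes.

\section{Solvability of the Stokes problem}\label{sec2}

Let $\mathcal K$ be a compact operator on a real Hilbert space, with $I-\mathcal K$ invertible. We put $\sgn(I-\mathcal K)=(-1)^m$, where $m$ is the total algebraic multiplicity of the eigenvalues of $\mathcal K$ in $(1,\infty)$. This is the Leray--Schauder degree \cite{Dei}. It is multiplicative and locally constant in the operator norm, and in finite dimensions it is the sign of the determinant. If $\mathcal K_1$ is compact and $\mathcal K_2$ is bounded, then $I-\mathcal K_1\mathcal K_2$ and $I-\mathcal K_2\mathcal K_1$ have kernels of equal dimension, and equal signs when invertible.

For $g\in L_0^2$, let $u=Ug\in V$ solve the ordinary Stokes problem $\Delta u=\nabla p$, $\dv u=g$. Define
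\[
J_\rho g=g+P_0(b\cdot Ug).
\]
Then $J_\rho-I$ is compact on $L_0^2$.

\begin{lemma}\label{fred}
We have $\cN(\rho)=U\ker J_\rho$. Problem \eqref{stokes} is uniquely solvable if and only if $\cN(\rho)=\{0\}$.
\end{lemma}
\begin{proof}
The solutions of the momentum equation are $u_f+Ug'$, where $u_f$ is the solenoidal solution and $g'\in L_0^2$. Moreover, $J_\rho g'=P_0(\rho^{-1}\dv(\rho Ug'))$, and $q\mapsto P_0(q/\rho)$ is an isomorphism of $L_0^2$. The Fredholm alternative gives the result.
\end{proof}

Next we describe the feedback loop. Let $X\subset H^1(\Omega)^d$ be the closed subspace of \emph{Stokes flows}, that is, solenoidal fields $w$ for which $\Delta w$ is a gradient. They are smooth in $\Omega$, and $\|w\|_X$ controls all their derivatives on compact subsets. Their vorticities $\omega_{ij}(w)=\partial_iw_j-\partial_jw_i$ are harmonic. If $v$ has a trace in $H^{1/2}(\partial\Omega)^d$ with zero total flux, $Ev$ denotes the Stokes flow with that trace.

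Let $\Pi$ be the orthogonal projector of $L^2(\R^d)^d$ onto the gradient fields, so that $\Pi F=\nabla\Gamma*\dv F$. If $F$ has compact support in $\Omega$, then $\Pi F$ is harmonic off this support and has zero flux through $\partial\Omega$. We put
\[
\cG F=E\,\Pi F .
\]
This also makes sense for $F=e\,\delta_y$, where $e\in\R^d$ and $\delta_y$ is the point mass at $y\in\Omega$. The map $y\mapsto\cG(e\,\delta_y)\in X$ is smooth, and $\cG$ is the integral operator with this kernel. Note that $\cG\nabla\psi=0$ if $\psi$ has compact support in $\Omega$.

A \emph{conductivity} is a continuous SPD matrix field $R$ on $\R^d$ which equals $I$ outside a compact set $K\subset\Omega$. A scalar $\rho$ is identified with $\rho I$. For $w\in X$, the Lax--Milgram lemma gives a unique $z=z_R(w)\in\ran\Pi$ with
\begin{equation}\label{corr}
\Pi\big(Rz+(R-I)w\big)=0 .
\end{equation}
We have $z=-\Pi((R-I)(w+z))$ and $\|z\|\le c\|w\|_{L^2(K)}$. Hence
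\[
T_Rw=-E\,z_R(w)
\]
defines a compact operator on $X$. For fixed $K$ and fixed ellipticity bounds, $T_R$ is a Lipschitz function of $R$ in the supremum norm.

\begin{lemma}\label{reduce}
Let $\rho>0$ and $\rho-1\in C_c^\infty(\Omega)$. Then $\dim\cN(\rho)=\dim\ker(I-T_\rho)$. If this dimension is zero, then $\sgn J_\rho=\sgn(I-T_\rho)$.
\end{lemma}
\begin{proof}
Extend $g\in L_0^2$ by zero and put $\mathsf Ng=\nabla\Gamma*g$. This field lies in $\ran\Pi$ and in $H^1_{\rm loc}(\R^d)^d$, and $U=\mathsf N-E\mathsf N$. Let $J^0g=g+P_0(b\cdot\mathsf Ng)$.

Suppose that $J^0g+P_0(b\cdot w)=0$ with $w\in X$, and set $z=\mathsf Ng$. Then $g+b\cdot(z+w)$ is a constant $c$ in $\Omega$. Multiplication by $\rho$ gives
\[
\dv\big(\rho z+(\rho-1)w\big)=c\rho1_\Omega\quad\text{in }\R^d .
\]
The left side equals $g+\dv((\rho-1)(z+w))$, which has integral zero. So $c=0$ and $z=z_\rho(w)$.

With $w=0$, this shows that $J^0$ is injective. The same holds for $\rho^t$, $0\le t\le1$, so $\sgn J^0=1$. Put $\mathcal K_1w=(J^0)^{-1}P_0(b\cdot w)$ and $\mathcal K_2=E\mathsf N$. Then $\mathcal K_1$ is compact and $J_\rho=J^0(I-\mathcal K_1\mathcal K_2)$. The computation above, with $g=-\mathcal K_1w$, gives $\mathcal K_2\mathcal K_1=T_\rho$.
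\end{proof}

For one class of conductivities, $T_R$ is explicit. Let $\Phi$ be a smooth diffeomorphism of $\R^d$ \emph{supported} in a compact set $K\subset\Omega$, meaning that it is the identity outside $K$. Define
\[
R_\Phi\circ\Phi=\frac{D\Phi\,D\Phi^T}{\det D\Phi},\qquad \Phi^*w=D\Phi^T(w\circ\Phi),\qquad T_\Phi=T_{R_\Phi}.
\]

\begin{lemma}\label{diffeo}
$T_\Phi w=\cG(\Phi^*w-w)$ for all $w\in X$.
\end{lemma}
\begin{proof}
Multiply $w$ by a cutoff in $C_c^\infty(\Omega)$ which equals $1$ near $K$. Equation \eqref{corr} then reads
\[
(R_\Phi(z+w),\nabla\psi)=(w,\nabla\psi)\qquad\text{for all }\nabla\psi\in\ran\Pi .
\]
By a change of variables, the left side is $(\Phi^*(z+w),\nabla(\psi\circ\Phi))$. The right side equals $(w,\nabla(\psi\circ\Phi))$, since $\psi\circ\Phi-\psi$ is supported in $K$ and $\dv w=0$ near $K$. As $\Phi^*$ maps $\ran\Pi$ onto itself, we get $\Phi^*z=-\Pi(\Phi^*w-w)$. Finally, $\Phi^*z=z$ near $\partial\Omega$.
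\end{proof}

We shall have to return to scalar densities, continuously in a parameter. Let $Z$ range over a compact set of real $N\times N$ matrices, and let $\Omega'\subset\Omega$ be open. A continuous family of operators $T_Z$ is \emph{attainable in $\Omega'$} if the following holds for every $\eps>0$. There are smooth densities $\rho_Z$, jointly continuous in $(Z,x)$ and equal to $1$ outside a common compact subset of $\Omega'$, such that $\sup_Z\|T_{\rho_Z}-T_Z\|<\eps$. Uniform limits of attainable families are attainable.

\begin{lemma}\label{iso}
Let the conductivities $R_Z$ be jointly continuous in $(Z,x)$ and equal to $I$ outside a common compact set $K\subset\Omega'$. Then $T_{R_Z}$ is attainable in $\Omega'$.
\end{lemma}
\begin{proof}
We suppress $Z$. Let $a_0$ be the least eigenvalue of $R^{-1}$. The field $R^{-1}-a_0I$ is continuous, positive semidefinite and zero outside $K$. Using a fine partition of unity in $(Z,x)$, we approximate it uniformly by a finite sum of constant positive semidefinite matrices with nonnegative weights. After enlarging $K$ slightly, it therefore suffices to treat
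\[
R^{-1}=a_0I+\sum_{i=1}^Ma_i\,\xi_i\xi_i^T ,
\]
where the $\xi_i$ are constant unit vectors and the $a_i\ge0$, $i\ge1$, are continuous and vanish outside $K$.

We use induction on $M$. For $M=0$, mollify in $x$. Otherwise write $R^{-1}=R_0^{-1}+a\,\xi\xi^T$, where $R_0^{-1}$ has $M-1$ terms. Put $r=\xi^TR_0\xi$, define $\gamma\in[0,1)$ by $(1-\gamma^2)^{-1/2}=1+ar$, and set
\[
m_n=1+\gamma\sin(n\,\xi\cdot x),\qquad R_n=m_nR_0 .
\]
The induction hypothesis applies to each $R_n$. It remains to show that $T_{R_n}\to T_R$ uniformly in $Z$.

Fix $Z$ and $w$. Let $z=z_R(w)$, $u=z+1_Kw$ and $j=Ru$, so that $\Pi(j-1_Kw)=0$. Put
\[
\zeta_n=(m_n^{-1}-1-ar)\frac{\xi\cdot j}{r}\,\xi,\qquad
\eta_n=(m_n-1)\Big(j-\frac{\xi\cdot j}{r}R_0\xi\Big).
\]
Since $u=R_0^{-1}j+a(\xi\cdot j)\xi$, we have $R_n(u+\zeta_n)=j+\eta_n$.

Both oscillating factors have mean zero in the fast variable. Also, $\zeta_n$ is parallel to $\xi$ and $\eta_n$ is orthogonal to $\xi$. For $F\in L^2$ and an integer $l\ne0$, Plancherel's theorem gives
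\[
\Pi(e^{iln\xi\cdot x}F)-e^{iln\xi\cdot x}(\xi\cdot F)\xi\to0\quad\text{in }L^2.
\]
Expanding in the fast variable, we obtain $\zeta_n\rightharpoonup0$, $(I-\Pi)\zeta_n\to0$ and $\Pi\eta_n\to0$. Thus $z+\Pi\zeta_n$ solves \eqref{corr} for $R_n$ up to an error that tends to zero in $L^2$. By uniform ellipticity, $z_{R_n}(w)\rightharpoonup z$.

These fields are harmonic outside $K$, so $T_{R_n}w\to T_Rw$ in $X$. We also have $\|T_{R_n}w\|_X\le c\|w\|_{L^2(K)}$, and the restriction $X\to L^2(K)^d$ is compact. Hence the convergence holds in the operator norm. It is uniform in $Z$ because the maps $Z\mapsto R_n$ are equicontinuous in the supremum norm.
\end{proof}

The next lemma is the main construction.

\begin{lemma}\label{gain}
Let $N\ge1$. Let $\Omega'$ be any open ball in $\Omega$ if $d\ge3$, and let $\Omega'=\Omega$ if $d=2$. There are a compact operator $T_0$ on $X$ and bounded maps $\mathsf H:\R^N\to X$, $\mathsf L:X\to\R^N$ such that $I-T_0$ is invertible,
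\[
\mathsf L(I-T_0)^{-1}\mathsf H=I_N,
\]
and the family $T_0+\mathsf HZ\mathsf L$, $\|Z\|_2\le2$, is attainable in $\Omega'$.
\end{lemma}

\begin{proof}[Proof for $d\ge3$]
Here $T_0=0$. By Lemma \ref{iso}, it suffices to approximate $\mathsf HZ\mathsf L$ by operators $T_\Phi$.

\emph{Step 1: a coil that converts vorticity into a dipole.} Write $x=(\zeta,x'')$ with $\zeta=x_1+ix_2$ and $x''=(x_3,\dots,x_d)$. Fix a nonzero smooth radial function $\theta$, supported in the unit ball and small in $C^1$. Put
\[
\eta=(1+x_3\theta)^{1/2},\qquad \Psi_t(x)=(\eta\,e^{it\theta}\zeta,\;x''),\qquad t\in\R .
\]
This map is a twist followed by a $C^1$-small perturbation of the identity. So it is a diffeomorphism supported in the closed unit ball, and $|D\Psi_t|\le c(1+|t|)$. For $\sigma=x_1e_2-x_2e_1$ we have
\begin{equation}\label{twist}
\Psi_t^*\sigma=\eta^2\sigma+tF_0,\qquad F_0=\eta^2|\zeta|^2\nabla\theta .
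\end{equation}
Integration by parts and symmetry give $\int F_0=2c_*e_3$, where $c_*=-\frac14\int|\zeta|^2\theta^2\ne0$.

For $y\in\Omega'$, let $\Psi(x)=y+r\Psi_t((x-y)/r)$ with $t=\tau r^{-d-1}$. We claim that, for $v$ smooth near $y$ and $\tau$ in a bounded set,
\begin{equation}\label{coil}
\cG(\Psi^*v-v)=c_*\tau\,\omega_{12}(v)(y)\,\cG(e_3\delta_y)+O\big(r\|v\|_{C^2(B_r(y))}\big),\qquad r\to0 .
\end{equation}
Take $y=0$ and write $\omega_{ij}=\omega_{ij}(v)(0)$. By Taylor's formula,
\[
v=\nabla\phi+\tfrac12\omega_{12}\,\sigma+\sum_{i<j,\ j\ge3}\omega_{ij}\,x_ie_j+v',
\]
with a quadratic polynomial $\phi$ and $|v'|\le c|x|^2\|v\|_{C^2}$. We take the four terms in turn.

The gradient contributes $\cG\nabla(\phi\circ\Psi-\phi)=0$. By \eqref{twist}, $\Psi^*\sigma-\sigma=\tau r^{-d}F_0(x/r)+O(r)1_{B_r}$, which gives the main term of \eqref{coil} because the kernel of $\cG$ is smooth. For $j\ge3$, the pullback of $x_ie_j$ is the $i$th component of $\Psi$ times $e_j$, so these terms have $L^1$ norm $O(r^{d+1})$. The remainder has $L^1$ norm $O(r^{d+2}(1+|t|))=O(r)$. This proves \eqref{coil}.

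\emph{Step 2: reading the vorticity at another point.} Let $y\ne y'$ be points of $\Omega'$ and let $i\ne j$. Since $d\ge3$, there is a rotation $S$ with $Se_1=e_i$ and $Se_2=e_j$. We construct diffeomorphisms $\Theta$, supported within distance $O(\eps)$ of the segment $[y,y']$, such that
\[
|D\Theta|\le c/\eps,\qquad \Theta(x)=y'+S(x-y)\ \text{ near }y .
\]
In coordinates $(x_1,x')$ whose first axis contains the segment, consider
\[
(x_1,x')\mapsto\big(x_1+\chi(x'/\eps)(\varphi(x_1)-x_1),\,x'\big).
\]
Here $0\le\chi\le1$ is a cutoff equal to $1$ near $0$. The function $\varphi$ is an increasing diffeomorphism of $\R$ with $\varphi'\le c/\eps$. It is the identity outside the $\eps$-neighbourhood of the segment and the translation by $y_1'-y_1$ near $y_1$. To obtain $\Theta$, precompose this map with an $\eps$-scaled copy, centred at $y$, of a fixed compactly supported diffeomorphism equal to $S$ near $0$.

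The support of $\Theta$ has measure $O(\eps^{d-1})$. Therefore $\|\Theta^*w-w\|_{L^1}\le c\,\eps^{d-2}\|w\|_X$. For $\Phi=\Theta\circ\Psi$ and $v=\Theta^*w$, we have
\[
\Phi^*w-w=(\Psi^*v-v)+(\Theta^*w-w),\qquad \omega_{12}(v)(y)=\omega_{ij}(w)(y').
\]
Choose first $\eps$ and then $r$ small. By Lemma \ref{diffeo} and \eqref{coil}, $T_\Phi$ approximates the rank-one operator
\begin{equation}\label{rankone}
w\mapsto c_*\tau\,\omega_{ij}(w)(y')\,\cG(e_3\delta_y)
\end{equation}
in norm, uniformly for bounded $\tau$. Moreover, $R_\Phi$ is jointly continuous in $(\tau,x)$.

\emph{Step 3: assembling the coils.} Choose distinct $y_1,\dots,y_N\in\Omega'$ and put $w_i=\cG(e_3\delta_{y_i})$. We show that the vorticities of the $w_i$ are linearly independent on $\Omega'$.

Let $F=\sum_ic_ie_3\delta_{y_i}$, and suppose that $\cG F$ is curl-free on $\Omega'$. By analyticity it is curl-free on $\Omega$. The field equal to $\cG F$ in $\Omega$ and to $\Pi F$ outside lies in $H^1(\R^d)^d$, and it is curl-free and solenoidal. So it vanishes. By analyticity, $\Pi F=\sum_ic_i\nabla\partial_3\Gamma(\cdot-y_i)$ vanishes away from the points $y_i$. Hence all $c_i=0$.

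We can therefore choose functionals $\ell_1,\dots,\ell_N$, with $\ell_j$ a component of the vorticity at a point $y_j'\in\Omega'$, such that the matrix $(\ell_j(w_i))$ is invertible. Consider the $N^2$ segments $[y_i,y_j']$. Since $d\ge3$, arbitrarily small independent moves of their endpoints make them nondegenerate and pairwise disjoint. By Lemma \ref{diffeo}, $T_\Phi$ is additive over diffeomorphisms with disjoint supports. Summing the operators \eqref{rankone}, we see that the family
\[
w\mapsto\sum_{i,j}Z_{ij}\ell_j(w)w_i
\]
is attainable in $\Omega'$ for $Z$ in any compact set. Take $\mathsf He_i=w_i$, and let $\mathsf L$ consist of the linear combinations of the $\ell_j$ for which $\mathsf L\mathsf H=I_N$.
\end{proof}

\begin{proof}[Proof for $d=2$]
In the plane we rearrange vorticity instead of amplifying it.

\emph{Step 1: the loop in terms of vorticity.} Write $\curl=\omega_{12}$ and $\nabla^\perp=(-\partial_2,\partial_1)$. For $f\in L^2(\Omega)$ and $y\in\Omega$, put
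\[
Wf=E(\nabla^\perp\Gamma*f),\qquad W_y=E\big(\nabla^\perp\Gamma(\cdot-y)\big).
\]
The field $v=\nabla^\perp\Gamma*f-Wf$ is solenoidal and belongs to $V$. Thus $(\curl v,\curl w)=(\nabla v,\nabla w)=0$ for all $w\in X$. Since $\curl v=f-\curl Wf$, the space $Y=\curl X$ is closed in $L^2(\Omega)$, and $\curl W$ is the orthogonal projector $P_Y$ onto it. The elements of $Y$ are harmonic. All harmonic polynomials belong to $Y$, because $\nabla^\perp\psi\in X$ for every biharmonic polynomial $\psi$.

For compactly supported $F$ we have $F=\Pi F+\nabla^\perp\Gamma*\curl F$, so $\cG F=-W\curl F$. Also, $\curl\Phi^*w=((\curl w)\circ\Phi)\det D\Phi$. If $\Phi$ is supported in $K$, Lemma \ref{diffeo} therefore becomes
\begin{equation}\label{plane}
T_\Phi w=\int_K\big(W_x-W_{\Phi^{-1}(x)}\big)\curl w(x)\,dx .
\end{equation}

\emph{Step 2: arbitrary mixing is attainable.} Let $K\subset\Omega$ be a finite union of closed grid squares with connected interior. Such sets exhaust $\Omega$. Let $\pi_Z(x,y)>0$ be jointly continuous in $Z$ and $x,y\in K$, with $\int_K\pi_Z(x,y)\,dy=1$. We claim that
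\begin{equation}\label{mix}
w\mapsto\int_K\Big(W_x-\int_K\pi_Z(x,y)W_y\,dy\Big)\curl w(x)\,dx
\end{equation}
is attainable in $\Omega$.

Subdivide $K$ into small congruent squares $D_1,\dots,D_M$. Let $\pi_{ij}(Z)$ be the mean over $x\in D_i$ of $\int_{D_j}\pi_Z(x,y)\,dy$. Identify $D_i$ with $[0,1]^2$. Fix a small $\eps>0$ and disjoint closed intervals $I_1,\dots,I_M\subset(0,1)$, and put $S_{ij}=I_j\times[\eps,1-\eps]\subset D_i$.

There is a diffeomorphism $\Theta$, supported in the interior of $K$, with $\Theta(S_{ij})\subset D_j$ for all $i,j$. Indeed, first shrink each rectangle towards its centre. Then use the fact that compactly supported diffeomorphisms of a connected planar open set act transitively on finite tuples of distinct points.

Next take smooth functions $\varphi_j\ge0$ with support in $I_j$ and integral $1$. Take also a smooth $\varphi_0>0$ on $[0,1]$ with integral $\eps$, equal to $1$ near the endpoints. For each $i$, define a diffeomorphism $\varphi$ of $[0,1]$ by $\varphi(0)=0$ and
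\[
(\varphi^{-1})'=\varphi_0+(1-\eps)\sum_j\pi_{ij}(Z)\varphi_j .
\]
On $D_i$, put $\Xi_Z(x)=(x_1+\chi(x_2)(\varphi(x_1)-x_1),x_2)$, where $\chi\in C_c^\infty(0,1)$, $0\le\chi\le1$, and $\chi=1$ on $[\eps,1-\eps]$. These maps are the identity near the edges of the squares, so they define a diffeomorphism supported in $K$.

Let $\Phi_Z^{-1}=\Theta\circ\Xi_Z$. It is $C^1$-continuous in $Z$, and it sends a part of $D_i$ of relative area at least $(1-3\eps)\pi_{ij}(Z)$ into $D_j$. Recall that $\sum_j\pi_{ij}=1$, and that $W_y$ and $\curl w$ are Lipschitz on $K$, uniformly for $\|w\|_X\le1$. So \eqref{plane} and \eqref{mix} differ in norm by $O(\eps+\operatorname{diam}D_1)$, uniformly in $Z$. The claim follows from Lemma \ref{iso}.

\emph{Step 3: choice of the kernel.} Let $T_0$ be the operator \eqref{mix} with $\pi=1/|K|$. Then $\curl(I-T_0)=\mathsf A\curl$, where $\mathsf A$ is the symmetric operator on $Y$ with
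\[
(\mathsf Ah,h)=\int_{\Omega\setminus K}h^2+\frac1{|K|}\Big(\int_Kh\Big)^2 .
\]
By analyticity $\mathsf A$ is injective. Since $\mathsf A-I$ is compact, $\mathsf A$ is positive definite and invertible. If $w=T_0w$, then $\curl w=0$ and hence $w=T_0w=0$. Thus $I-T_0$ is invertible.

Before choosing $K$, fix linearly independent harmonic polynomials $h_0=1,h_1,\dots,h_N$. Fix also $s_1,\dots,s_N\in C_c(\Omega)$ with $(h_i,s_j)=\delta_{ij}$ for $0\le i\le N$. Let $K$ contain the supports of the $s_j$. For $\xi\in\R^N$, put $s_\xi=\sum_i\xi_is_i$ and
\[
\mathsf H\xi=Ws_\xi,\qquad (\mathsf L'w)_j=(\curl w,s_j),\qquad \mathsf D=\mathsf L'(I-T_0)^{-1}\mathsf H .
\]
Then $\mathsf D_{ji}=(\mathsf A^{-1}P_Ys_i,s_j)$, so $\mathsf D$ is symmetric. Let $h$ be $\sum_i\xi_ih_i$ minus its mean over $K$. The Cauchy--Schwarz inequality gives
\[
\xi^T\mathsf D\xi\ge\frac{(h,s_\xi)^2}{(\mathsf Ah,h)}\ge\frac{c\,|\xi|^2}{|\Omega\setminus K|},
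\]
with $c>0$ independent of $K$. Hence $\mathsf D^{-1}\to0$ as $K$ exhausts $\Omega$. For large $K$, the kernel
\[
\pi_Z(x,y)=\frac1{|K|}-\sum_{i,j}(Z\mathsf D^{-1})_{ij}\,s_i(y)s_j(x)
\]
is therefore positive for all $\|Z\|_2\le2$. Its integral in $y$ is $1$. For this kernel, \eqref{mix} equals $T_0+\mathsf HZ\mathsf L$ with $\mathsf L=\mathsf D^{-1}\mathsf L'$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $\Omega'=\Omega$ if $d=2$, and let $\Omega'$ be any open ball in $\Omega$ if $d\ge3$.
\begin{enumerate}
\item[(a)] For every $N$ there is a density $\rho$ with $\rho-1\in C_c^\infty(\Omega')$ and $\dim\cN(\rho)\ge N$.
\item[(b)] There is a density $\rho$ with $\rho-1\in C_c^\infty(\Omega')$ for which \eqref{stokes} is uniquely solvable and $\sgn J_\rho=-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
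(a) By Lemma \ref{gain}, there are densities $\rho_Z$, $\|Z\|_2\le2$, such that
\[
T_{\rho_Z}=T_0+\mathsf HZ\mathsf L+\mathsf E_Z ,
\]
where $\mathsf E_Z$ is continuous in $Z$ and uniformly as small as we wish. We may thus assume that $\mathsf M_Z=I-T_0-\mathsf E_Z$ is invertible and that $\mathsf D_Z=\mathsf L\mathsf M_Z^{-1}\mathsf H$ satisfies $\|\mathsf D_Z-I_N\|_2\le\frac12$.

The map $Z\mapsto\mathsf D_Z^{-1}$ sends the ball $\|Z\|_2\le2$ continuously into itself. By Brouwer's theorem it has a fixed point $Z$. There
\[
(I-T_{\rho_Z})\mathsf M_Z^{-1}\mathsf H=\mathsf H(I_N-Z\mathsf D_Z)=0 .
\]
Since $\mathsf D_Z$ is invertible, $\mathsf M_Z^{-1}\mathsf H$ has rank $N$. Lemma \ref{reduce} gives the assertion.

(b) Take $N=1$. For $Z\ne1$, the operator $I-T_0-\mathsf HZ\mathsf L$ is invertible, with sign $\sgn(I-T_0)\sgn(1-Z)$. This is $-1$ for $Z=0$ or for $Z=2$. A sufficiently close approximation $I-T_\rho$ is invertible with the same sign. Apply Lemmas \ref{fred} and \ref{reduce}.
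\end{proof}

The densities in (b) also make the fluid at rest linearly unstable.

\begin{corollary}
If $\sgn J_\rho=-1$, then for every $\mu>0$ the system $\rho\,\partial_tu-\mu\Delta u+\nabla p=0$, $\dv(\rho u)=0$ has a solution $u=e^{st}u_0(x)$ with $s>0$ and $0\ne u_0\in V$.
\end{corollary}
\begin{proof}
For $s\ge0$, let $u=U_sg\in V$ solve $s\rho u-\mu\Delta u+\nabla p=0$, $\dv u=g$. Put $J_{s,\tau}=I+\tau P_0(b\cdot U_s)$ for $0\le\tau\le1$. As in Lemma \ref{fred}, a kernel element gives a field $u$ with $\dv(\rho^\tau u)=0$. Testing with $\rho^\tau u$ yields
\[
\int\rho^\tau\big(s\rho|u|^2+\mu|\nabla u|^2\big)\le\mu\|b\|_\infty\int\rho^\tau|u|\,|\nabla u| .
\]
This forces $u=0$ if $4s\min\rho>\mu\|b\|_\infty^2$. For such $s$ we get $\sgn J_{s,1}=\sgn J_{s,0}=1$. Since $J_{0,1}=J_\rho$, the operator $J_{s,1}$ is singular for some $s>0$.
\end{proof}

We turn to positive results. The spectral parameter in the next lemma is needed in Section \ref{sec3}. In this lemma the spaces are complex.

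\begin{lemma}\label{weighted}
Let $\nu>0$. There are $\eps_0,c_0\in(0,\frac12]$, depending only on $\Omega$ and $\nu$, with the following property. If $\rho$ is a density with $\|\rho-1\|_\infty\le\eps_0$ and $\Re s\ge-c_0$, then
\begin{equation}\label{eig}
\nu su-\Delta u+\nabla p=0,\qquad sp+\dv(\rho u)=0
\end{equation}
has only the zero solution in $V\times L_0^2$.
\end{lemma}
\begin{proof}
Constants below depend only on $\Omega$ and $\nu$. Consider first the constant density problem
\begin{equation}\label{dual}
\nu sv-\Delta v+\nabla q=f,\qquad sq+\dv v=0 .
\end{equation}
We use the inf-sup inequality if $|s|\le1$, and the second equation if $|s|\ge1$. In both cases $\|q\|\le c(\|f\|_{V'}+\|\nabla v\|)$. Testing with $v$ gives
\[
\|\nabla v\|^2+\Re s\,(\nu\|v\|^2+\|q\|^2)\le\|f\|_{V'}\|\nabla v\| .
\]
For small $c_0$ it follows that $\|\nabla v\|+\|q\|\le c\|f\|_{V'}$. This estimate also gives existence. For $s=0$ we have the Stokes problem. For $s\ne0$, the operator $\nu s-\Delta-s^{-1}\nabla\dv$ from $V$ to $V'$ and its adjoint are both bounded below.

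Now let $\delta f\in L^2$. Hardy's inequality $\|v/\delta\|\le c_H\|\nabla v\|$ on $V$ gives $\|f\|_{V'}\le c_H\|\delta f\|$. Taking the divergence in \eqref{dual}, we find
\[
\Delta q=\dv f',\qquad f'=\frac{f-\nu sv}{1+s}.
\]
Here $\|\delta f'\|\le c\|\delta f\|$, because $\Re s\ge-\frac12$ implies $|1+s|\ge\max(\frac12,|s|)$. In particular $q\in H^1_{\rm loc}$. Test with $(\delta-\eps)_+^2\,\bar q$ and let $\eps\to0$. This gives
\begin{equation}\label{cacc}
\|\delta\nabla q\|\le\|\delta f'\|+4\|q\|\le c_1\|\delta f\| .
\end{equation}

Let $(u,p)$ solve \eqref{eig}, and take $f=\bar u/\delta^2$ in \eqref{dual}. Multiply \eqref{dual} by $u$ and \eqref{eig} by $v$, without conjugation, and integrate. Since $\int p\dv v=-s\int pq=\int q\dv(\rho u)$, we obtain
\[
\|u/\delta\|^2=\int q\,\dv((\rho-1)u)=-\int(\rho-1)\,u\cdot\nabla q\le c_1\|\rho-1\|_\infty\|u/\delta\|^2 .
\]
The integration by parts is justified by \eqref{cacc}, Hardy's inequality and the density of test functions in $V$. If $c_1\eps_0<1$, then $u=0$, and hence $p=0$.
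\end{proof}

\begin{theorem}\label{contrast}
Let $\kappa_*(\Omega)$ be the infimum of the contrasts of the densities for which \eqref{stokes} is not uniquely solvable. Then $1<\kappa_*(\Omega)<\infty$ for every bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$.
\end{theorem}
\begin{proof}
Finiteness follows from Theorem \ref{main}(a). For the lower bound, apply Lemma \ref{weighted} to $\rho/\min\rho$ with $s=0$ and $\nu=1$, and use Lemma \ref{fred}.
\end{proof}

\section{The shift-splitting method}\label{sec3}

Let $V_h\subset V$ and $Q_h\subset L^2(\Omega)$ be finite-dimensional spaces, where $Q_h$ contains the constants. Let $P_h$ be the orthogonal projector onto $Q_h$, and put $Q_h^0=Q_h\cap L_0^2$ and $P_h^0=P_0P_h$. We make three assumptions.
\begin{enumerate}
\item[(H1)] As $h\to0$, $\operatorname{dist}(v,V_h)\to0$ for each $v\in V$, and $P_hq\to q$ for each $q\in L^2$.
\item[(H2)] There is $\beta>0$, independent of $h$, with $\sup_{0\ne v\in V_h}(\dv v,q)/\|\nabla v\|\ge\beta\|q\|$ for all $q\in Q_h^0$.
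\item[(H3)] For each $\chi\in C(\overline\Omega)$, the commutator $P_h\chi-\chi P_h$ tends to zero in the operator norm on $L^2$.
\end{enumerate}
Condition (H3) follows from the discrete commutator property of finite element spaces \cite{Ber}. All three hold for the usual stable conforming pairs, such as Taylor--Hood and MINI, on shape-regular meshes of polygons and polyhedra.

Given bases $(v_j)$ of $V_h$ and $(q_i)$ of $Q_h^0$, let $\cA_h$ be the matrix \eqref{mat} with
\[
A_{ij}=\mu(\nabla v_j,\nabla v_i),\qquad B_{ij}=-(\dv v_j,q_i),\qquad C_{ij}=-(\dv(\rho v_j),q_i).
\]
For $\rho\equiv k$ this gives $C=kB$.

\begin{lemma}\label{sign}
Assume {\rm(H1)--(H3)}, and let $J_\rho$ be invertible. For all sufficiently small $h$, all $\mu>0$ and all bases, $\det\cA_h$ is nonzero and has the sign $\sgn J_\rho$.
\end{lemma}
\begin{proof}
The sign of $\det\cA_h=\det A\,\det(CA^{-1}B^T)$ does not depend on $\mu$ or on the bases. So we take orthonormal bases. For $g\in Q_h^0$, let $U_hg$ minimize $\|\nabla u\|$ over $u\in V_h$ subject to $P_h\dv u=g$. By (H1) and (H2), $g_h\rightharpoonup g$ implies that $U_hg_h\to Ug$ weakly in $V$, and hence strongly in $L^2$.

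For $0\le t\le1$, define an operator on $Q_h^0$ by
\[
L_{h,t}\,g=P_h^0\big(\rho^{-t}\dv(\rho U_hg)\big).
\]
The matrix of $L_{h,0}$ is $CA^{-1}B^T(BA^{-1}B^T)^{-1}$, whose determinant has the sign of $\det\cA_h$. At the other end, $L_{h,1}=I+P_h^0(b\cdot U_h)$. The convergence property of $U_h$ shows that $P_h^0(b\cdot U_hP_h^0)\to P_0(b\cdot U)$ in the operator norm on $L_0^2$. So $\det L_{h,1}$ has the sign $\sgn J_\rho$ for small $h$.

It remains to show that all the $L_{h,t}$ are invertible for small $h$. Otherwise, along a sequence $h\to0$, there are $t_h\to t$ and $g_h\rightharpoonup g$ with $\|g_h\|=1$ and $L_{h,t_h}g_h=0$. Put $u_h=U_hg_h$. Then $P_h(\rho^{1-t_h}(\dv u_h+b\cdot u_h))$ is a constant $c_h$, and we may assume that $c_h\to c$. By (H3),
\[
\rho^{1-t}\big(g_h+P_h(b\cdot u_h)\big)\to c\quad\text{in }L^2 .
\]
Hence $g_h\to g$ strongly, $\|g\|=1$, and $\dv(\rho Ug)=c\rho^t$. Integration over $\Omega$ gives $c=0$. Thus $J_\rho g=0$, a contradiction.
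\end{proof}

\begin{theorem}\label{diverge}
Let $\rho$ be a density from Theorem \ref{main}(b), and assume {\rm(H1)--(H3)}. For all sufficiently small $h$, all $\mu>0$ and all bases, $\cA_h$ is nonsingular, $A$ is SPD, $B$ and $C$ have full row rank, and the following hold.
\begin{enumerate}
\item[(a)] For every SPD matrix $\Sigma$, either $\Sigma+\cA_h$ is singular or $(\Sigma+\cA_h)^{-1}(\Sigma-\cA_h)$ has spectral radius greater than $1$. In particular, \eqref{SS} is undefined or divergent for every $\alpha>0$.
\item[(b)] For every real matrix $P$ with $\det P>0$, the matrix $I-P^{-1}\cA_h$ has a real eigenvalue greater than $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{sign} gives $\det\cA_h<0$, which also implies the rank assertions. A real matrix with negative determinant has a negative eigenvalue. If $-s<0$ is an eigenvalue of $\Sigma^{-1}\cA_h$, then either $s=1$ or $(1+s)/(1-s)$ is an eigenvalue of the matrix in (a). The same observation applied to $P^{-1}\cA_h$ proves (b).
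\end{proof}

\begin{remark}
Part (a) covers two-parameter shifts. Part (b) covers inexact Uzawa methods, for which $P$ is block triangular with SPD diagonal blocks. Since $\sgn J_\rho$ is locally constant, the theorem holds on an open set of Lipschitz densities. It concerns stationary iterations and does not say that preconditioned GMRES fails.
\end{remark}

For the positive result we use $L^2$-orthonormal bases. In general bases, this amounts to replacing $\alpha I$ in \eqref{SS} by $\alpha$ times the block diagonal mass matrix.

\begin{theorem}\label{converge}
Let $\mu,k>0$ and assume {\rm(H1)--(H3)}. There are $\eps_0>0$, depending only on $\Omega$ and $k/\mu^2$, and $c>0$, depending in addition on $\beta$, with the following property. For every density with $\|\rho/k-1\|_\infty\le\eps_0$, there is $h_0>0$ such that, for $h\le h_0$ and $L^2$-orthonormal bases, all eigenvalues of $\cA_h$ satisfy
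\[
\Re\lambda>ck/\mu .
\]
Consequently, \eqref{SS} converges for every $\alpha>0$, and the eigenvalues of $(\alpha I+\cA_h)^{-1}\cA_h$ lie within distance $\alpha/(\alpha+ck/\mu)$ of $1$.
\end{theorem}
\begin{proof}
Put $\nu=k/\mu^2$ and $s=-\lambda\mu/k$. Divide $\rho$ by $k$ and the pressure by $\mu$. The eigenvalue problem becomes the Galerkin form of \eqref{eig}:
\begin{align}
\nu s(u_h,v)+(\nabla u_h,\nabla v)&=(p_h,\dv v)\qquad(v\in V_h),\label{d1}\\
sp_h+P_h\dv(\rho u_h)&=0 .\label{d2}
\end{align}
Take $\eps_0,c_0$ from Lemma \ref{weighted}, and let $c=\min(c_0,\beta^2/4)$. Suppose that there are nonzero solutions with $s=s_h$ and $\Re s_h\ge-c$ along a sequence $h\to0$. By (H2), $u_h\ne0$, so we normalize $\|\nabla u_h\|=1$. We first show that, along a subsequence,
\begin{equation}\label{small}
\|u_h\|\to0,\qquad \limsup\|p_h\|\le1/\beta .
\end{equation}

If $s_h$ is bounded, then $p_h$ is bounded by (H2). By (H1), weak limits solve \eqref{eig}, so they vanish by Lemma \ref{weighted}. Thus $\|u_h\|\to0$, and (H2) applied to \eqref{d1} gives the bound on $p_h$. If $|s_h|\to\infty$, then \eqref{d2} gives $p_h\to0$. Then \eqref{d1} with $v=u_h$ gives $\|u_h\|\to0$. This proves \eqref{small}.

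By \eqref{d2}, \eqref{small} and (H3), we have $P_h\dv u_h=-s_hp_h/\rho+o(1)$ in $L^2$. Insert this into \eqref{d1} with $v=u_h$ and take real parts. Since $\rho\ge\frac12$, we get
\[
1=-\Re s_h\Big(\nu\|u_h\|^2+\int\frac{|p_h|^2}{\rho}\Big)+o(1)\le\frac{2c}{\beta^2}+o(1)\le\frac12+o(1),
\]
a contradiction. The last two assertions follow from the maps $\lambda\mapsto(\alpha-\lambda)/(\alpha+\lambda)$ and $\lambda\mapsto\lambda/(\alpha+\lambda)$.
\end{proof}

\begin{remark}
For these discretizations, Theorem \ref{converge} extends the case $C=kB$ of \cite[Theorem 2]{WS} to densities of arbitrary steepness. The gradient of $\rho$ affects only $h_0$. It does not affect $\eps_0$ or the eigenvalue bound.
\end{remark}

\section{Examples}\label{sec4}

The first example shows that the threshold $\kappa_*$ need not be close to $1$. The second shows that radial stratification never destroys solvability in a ball or a shell.

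\begin{example}
\emph{If $\Omega$ is a ball and $d\in\{2,3\}$, then $\kappa_*(\Omega)\ge5+2\sqrt6\approx9.9$.}

Take the unit ball, and let $0\ne u\in\cN(\rho)$. Write $u=\nabla\phi+w$, where $\phi\in H^2$ solves $\Delta\phi=\dv u$, $\partial_n\phi=0$. Then $w\in X$ is orthogonal to gradients, and its trace is minus the surface gradient of $\phi$. We bound $w$ by $\nabla\phi$, in the spirit of the Stokes pressure estimate of \cite{LLP}.

Let $H$ be a homogeneous harmonic polynomial of degree $l\ge1$ with unit $L^2$ norm on the sphere, and put $\Lambda=l(l+d-2)$. The Stokes flow whose trace is minus the surface gradient of $H$ is
\[
w_H=\Big(\frac{l+d-2}{2}-\frac{l+d}{2}|x|^2\Big)\nabla H+lHx .
\]
It is orthogonal to gradients and differs from $(2l+d)Hx$ by a gradient. Also, $x\cdot w_H=\frac\Lambda2(1-|x|^2)H$. Hence orthogonal spherical harmonics give orthogonal flows, and
\[
\|w_H\|^2=\frac{\Lambda}{2l+d+2}\le\frac l2=\frac12\|\nabla H\|^2 .
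\]
Expanding the trace of $\phi$ and using Dirichlet's principle, we get $\|w\|^2\le\frac12\|\nabla\phi\|^2$. That is, $\|w\|^2\le\frac13\|u\|^2$.

Let $\kappa$ be the contrast of $\rho$. Since $\rho u$ is orthogonal to gradients, the Kantorovich inequality gives
\[
\frac{2\sqrt\kappa}{1+\kappa}\|\rho u\|\,\|u\|\le(\rho u,u)=(\rho u,w)\le\frac1{\sqrt3}\|\rho u\|\,\|u\| .
\]
Therefore $(1+\kappa)^2\ge12\kappa$, which means $\kappa\ge5+2\sqrt6$.
\end{example}

\begin{example}
\emph{If $\Omega$ is a ball or a spherical shell centred at $0$, $d\ge2$, and $\rho=\rho(r)$ with $r=|x|$, then \eqref{stokes} is uniquely solvable whatever the contrast.}

Let $u\in\cN(\rho)$, with $\Delta u=\nabla p$. Put $v=x\cdot u$ and $g=\dv u=-\rho'v/(r\rho)$. The function $p-g$ is harmonic, and hence so is
\[
\Delta v-x\cdot\nabla g-2g=x\cdot\nabla(p-g).
\]
For a spherical harmonic $Y_l$ of degree $l$, let $m(r)=\rho\,r^{d-2}\int_{S^{d-1}}v(r\vartheta)Y_l(\vartheta)\,d\vartheta$. The constraint gives
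\[
m'=\rho\,r^{d-2}\int_{S^{d-1}}u(r\vartheta)\cdot\nabla_SY_l(\vartheta)\,d\vartheta ,
\]
where $\nabla_S$ is the surface gradient. So $m=m'=0$ on each boundary sphere, and $m\equiv0$ if $l=0$. For $l\ge1$, projecting the harmonic function above onto $Y_l$ yields
\[
\big(\rho^{-1}r^{3-d}m'\big)'-l(l+d-2)\rho^{-1}r^{1-d}m=r\,(c_1r^l+c_2r^{2-d-l})=:F(r),
\]
with $c_2=0$ for the ball.

Suppose that $F\not\equiv0$. Then $F$ has at most one positive zero, and it changes sign there. Start from a boundary sphere, where the Cauchy data vanish. As long as $F$ keeps its sign, $m$ has that sign and $|m|$ increases.

In a shell, this contradicts the condition at the other sphere if $F$ has no interior zero. If $F$ has one, it gives $m$ both signs at that zero. In a ball, $|m|$ stays away from zero as $r\to0$, which contradicts $u\in L^2$. Thus $F\equiv0$ and $m\equiv0$ for every $Y_l$. It follows that $v=0$, then $\dv u=0$, and finally $u=0$.
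\end{example}

\section{Conclusion}\label{sec5}

With no-slip walls and constant viscosity, positivity and smoothness of the density do not make the Stokes problem uniquely solvable in any bounded Lipschitz domain of dimension $d\ge2$. Even for solvable problems, the SS iteration can diverge for every shift on fine standard discretizations. Both properties are restored for densities of sufficiently small contrast, with no smallness of the gradient; for convergence we use a mass matrix shift and fine meshes.

The construction gives no explicit value for the contrast of a singular density, and we have not determined $\kappa_*(\Omega)$ for any domain. We also do not know whether $\eps_0$ in Theorem \ref{converge} can be chosen independently of $k/\mu^2$.

\end{document}
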